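\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\title[Reversible upper bounds via Stolarsky means]{Sharp reversible upper bounds for non-reversible Markov chains via Stolarsky means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $L$ be an irreducible Markov generator on $n$ states, and let $e_k(L)$ be the $k$th elementary symmetric function of the eigenvalues of $-L$. Passing to the additive reversiblization can only decrease $e_k$. We ask which reversiblizations can only increase it. Among all reversiblizations given by a balancing function, there is a smallest one with this property, namely the Stolarsky mean reversiblization of order $k+1$. In particular, the power mean of index $p$ has the property if and only if $p\geq (k+2)/3$. We then give bounds independent of $n$ and $k$ for chains built from cycles of length at most $\ell$. The main tool is a Hilbert-Schmidt sector condition with optimal constant. As an application, we study the $n-1$ principal factors by which such a chain reduces the asymptotic variance of its additive reversiblization. A single factor can be of order $\ell^2$, but their arithmetic mean is at most $(\ell+1)/3$, their geometric mean is less than $4$, and their harmonic mean is at most $2-2/\ell$. None of these constants can be lowered.
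\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Suppose that a non-reversible generator $L$ with stationary distribution $\pi$ is made reversible by averaging each rate with the corresponding rate of the time-reversal $L^*$. How large must the average be if the new chain is to be no slower than the old one? The arithmetic mean is too small. The additive reversiblization $P_1=(L+L^*)/2$ bounds the speed of $L$ from below, both for convergence to equilibrium \citep{Fill91} and for asymptotic variance \citep{CH13}. \citet{CW23} construct many other reversiblizations, among them the power means $P_p$ and the Stolarsky means $C_{p,1}$. They characterize the former as information projections and order them among themselves. The latter are introduced without an extremal characterization.

For hitting times, no mean is large enough. The directed $n$-cycle with unit rates has average hitting time $(n-1)/2$, while its largest mean reversiblization $P_\infty$ has average hitting time $(n^2-1)/12$. We show that the question has an exact answer for the coefficients of the characteristic polynomial
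\begin{equation}\label{eq:ek}
\det(zI-L)=\sum_{k=0}^{n-1}e_k(L)\,z^{n-k}.
\end{equation}
These run from the sum $e_1$ of the jump rates to the product $e_{n-1}$ of the non-zero eigenvalues of $-L$. The last one also determines the factor by which $L$ improves on the generalized asymptotic variance of $P_1$, see Section \ref{sec:variance}.

Three lines of earlier work are close to this question. First, the Ostrowski-Taussky inequality \citep[Theorem 7.8.19]{HJ13} gives $e_k(P_1)\leq e_k(L)$. \citet{BCM24} apply it to arborescences of Eulerian digraphs, and also give upper bounds in terms of degrees. Its known converse for sectorial matrices \citep{Lin15} loses the factor $\sin(\pi/n)^{-(n-1)}$ on the directed $n$-cycle, where the true ratio is $2^{n-1}/n$. Second, \citet{MS03} study the pencil spanned by an Eulerian Laplacian and its transpose, and \citet{GY26a,GY26b} prove that the coefficients of its tree polynomial are trapezoidal and log-concave. This covers our upper bound for $e_{n-1}$ when the ratio of the two opposite flows is the same on every edge. In our question the ratio varies from edge to edge. Third, chains built from cycles of length at most $\ell$ satisfy a sector condition \citep{Mat06,KLO12}. This limits the variance reduction over $P_1$ to a factor that is necessarily of order at least $\ell^2$. \citet{MI26} bound the reduction for one observable in terms of the entropy production, the relaxation time and the rates of $P_1$.

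Our results are the following.

\begin{enumerate}
\item \textbf{An extremal characterization of the Stolarsky mean reversiblizations.} We prove that
$$e_k(C_{2,1})\leq e_k(L)\leq e_k(C_{k+1,1}),$$
where $C_{2,1}=P_1$, and that both sides are optimal among all balancing functions.

\item \textbf{Dimension-free bounds via cycle decompositions.} If the current of $L$ is a sum of triangles, then $C_{3,1}$ is an upper bound for all $k$ and $n$. For cycles of length at most $\ell$ we give two upper bounds, one with optimal constant near detailed balance and one that is asymptotically optimal for one-way transitions.

\item \textbf{Sharp limits on the average variance reduction.} We bound the arithmetic, geometric and harmonic means of the principal variance gains of $L$ over $P_1$. For the arithmetic mean, the order $\ell^2$ given by the sector condition drops to the exact value $(\ell+1)/3$.
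\end{enumerate}

Section \ref{sec:prelim} fixes notation and reduces principal minors to spanning tree counts. The three results are proved in Sections \ref{sec:stolarsky}, \ref{sec:cycles} and \ref{sec:variance} respectively.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\X$ has $n\geq3$ elements and $L$ is an irreducible generator on $\X$ with stationary distribution $\pi$. For $x\neq y$, its \emph{flow} is $Q(x,y):=\pi(x)L(x,y)$, its \emph{current} is $(Q(x,y)-Q(y,x))_+$, and its time-reversal is $L^*(x,y):=Q(y,x)/\pi(x)$. We specify generators by their off-diagonal entries.

A balancing function \citep{Z20} is a map $g:[0,\infty)\to[0,\infty)$ with $g(t)=tg(1/t)$ for $t>0$. We normalize it by $g(1)=1$. It defines a symmetric homogeneous function through $\M_g(a,b)=\M_g(b,a):=a\,g(b/a)$ for $a\geq b$ and $a>0$, with $\M_g(0,0):=0$. The associated $\pi$-reversible generator is
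$$F_g(x,y):=\M_g(L(x,y),L^*(x,y)).$$
We keep the notation of \citet{CW23}. Thus $P_p$ arises from the power mean of index $p$, with $P_{-\infty}$ and $P_\infty$ given by the minimum and the maximum, and $TV:=P_\infty-P_{-\infty}$. For $p>1$, the generator $C_{p,1}$ arises from the mean of \citet{S75},
\begin{equation}\label{eq:stol}
\St_p(a,b):=\left(\frac{a^p-b^p}{p(a-b)}\right)^{1/(p-1)}=\left(\int_0^1\big(b+t(a-b)\big)^{p-1}dt\right)^{1/(p-1)},
\end{equation}
which is non-decreasing in $p$.

Our proofs merge states, so we need a setting that allows parallel edges.

\begin{definition}[Networks]
A \emph{network} is a finite connected directed multigraph $(V,E)$ without loops, with weights $b_e,j_e\geq0$ such that $b_e+j_e>0$ and $j$ is a circulation. The last condition means that at each vertex the total incoming and outgoing $j$-weights agree. A circulation is \emph{$\ell$-cyclic} if $j=\sum_\Gamma w_\Gamma\one_\Gamma$, where $w_\Gamma>0$ and each $\Gamma$ is a simple directed cycle of length $|\Gamma|\leq\ell$. Cycles of length two are allowed.
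\end{definition}

Every circulation is $|V|$-cyclic. Put $d:=|V|-1$. For an edge $e$ from $e^-$ to $e^+$, let $\nabla_e:=\delta_{e^-}-\delta_{e^+}\in\mathbb{R}^V$. For edge weights $m$, define
$$\Delta_m:=\sum_e m_e\nabla_e\nabla_e^\top,\qquad J:=\sum_e j_e\,\delta_{e^-}\nabla_e^\top,\qquad A:=\frac{J-J^\top}{2}.$$
As $j$ is a circulation, $J+J^\top=\Delta_j$. The Laplacian of the network is
$$K:=\Delta_b+J=\Delta_s+A,\qquad s:=b+j/2.$$

All these matrices have zero row and column sums. We regard any such matrix $X$ as an operator on $\one^\perp$. Inverses and square roots are taken there and extended by zero on constants. All principal minors of $X$ of size $d$ equal $\tau(X):=\det(X|_{\one^\perp})/|V|$, with $\tau(X):=1$ if $d=0$. Write $m_H:=\prod_{e\in H}m_e$ for $H\subseteq E$. The matrix-tree theorems of Kirchhoff and Tutte state that, for any $v\in V$,
\begin{equation}\label{eq:mtt}
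\tau(\Delta_m)=\sum_T m_T,\qquad \tau(J)=\sum_{T\to v}j_T.
\end{equation}
The first sum runs over all spanning trees, with directions ignored. The second runs over those in which every edge points towards $v$.

Merging vertices, deleting the resulting loops and keeping parallel edges turns a network into a network. It preserves the $\ell$-cyclic property, because a cycle splits into cycles that are no longer. On matrices, merging amounts to adding the corresponding rows and the corresponding columns. For a spanning forest $H$, let $r(H)$ be its number of components, and let $X/H$ be the result of merging each component. The next lemma is the usual deletion-contraction expansion.

\begin{lemma}[Forest expansion]\label{lem:forest}
If $X$ has zero row and column sums, then
$$\tau(\Delta_m+X)=\sum_H m_H\,\tau(X/H),$$
where $H$ runs over all spanning forests.
\end{lemma}

\begin{proof}
Delete the row and column $e^+$ of $X+m_e\nabla_e\nabla_e^\top$. The weight $m_e$ then occurs only in the entry $(e^-,e^-)$, whose cofactor is $\tau(X/\{e\})$. Hence $\tau(X+m_e\nabla_e\nabla_e^\top)=\tau(X)+m_e\tau(X/\{e\})$. Apply this to each edge in turn. An edge that has become a loop contributes the zero matrix.
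\end{proof}

The \emph{network of $L$} has one edge $e$ for each pair $\{x,y\}$ with $Q(x,y)+Q(y,x)>0$, directed along the larger of the two flows, with ties broken arbitrarily. We let $b_e$ be the smaller flow and $j_e$ the current, so that $K=-\diag(\pi)L$. Now let $B\subset\X$ have $k$ elements, $1\leq k\leq n-1$, and merge $\X\setminus B$ into one vertex. The merged network has $d=k$, and its matrices satisfy
\begin{equation}\label{eq:reduce}
\det(-L)_{B\times B}=\frac{\tau(K)}{\prod_{x\in B}\pi(x)},\qquad
\det(-F_g)_{B\times B}=\frac{\tau(\Delta_m)}{\prod_{x\in B}\pi(x)},
\end{equation}
where $m_e=\M_g(b_e+j_e,b_e)$. Summing over $B$ gives $e_k(L)$ and $e_k(F_g)$. By \eqref{eq:mtt}, $e_k(F_g)$ is non-decreasing in $\M_g$.

\section{Bounding a non-reversible generator via Stolarsky mean reversiblizations}\label{sec:stolarsky}

For $a>b\geq0$, an \emph{$(a,b)$-cycle} is a chain on a cycle with flow $a$ along every edge in one direction and flow $b$ in the other. These chains are the extremal examples in our first result, which is proved in Section \ref{subsec:pfmain}.

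\begin{theorem}[Optimal reversible bounds]\label{thm:main}
Let $1\leq k\leq n-1$.
\begin{enumerate}
\item\label{it:bounds} (Two-sided bound) We have
$$e_k(C_{2,1})\leq e_k(L)\leq\int_0^1e_k\big((1-t)P_{-\infty}+tP_\infty\big)\,dt\leq e_k(C_{k+1,1}).$$
The same inequalities hold for each principal minor of size $k$ of the negated generators.
\item\label{it:upper} (Optimality of the upper bound) Fix $\X$, $\pi$ and $k$. Then $e_k(L)\leq e_k(F_g)$ for every $L$ with stationary distribution $\pi$ if and only if $\M_g\geq\St_{k+1}$.
\item\label{it:lower} (Optimality of the lower bound) Fix $k$. Then $e_k(F_g)\leq e_k(L)$ for every $L$ on every state space if and only if $\M_g\leq\St_2$.
\item\label{it:equal} (Equality) We have $e_{n-1}(L)=e_{n-1}(C_{n,1})$ if and only if $L$ is reversible or is an $(a,b)$-cycle through all $n$ states.
\end{enumerate}
\end{theorem}

In view of \eqref{eq:ek}, it follows that for all $z\geq0$,
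$$\det(zI-C_{2,1})\leq\det(zI-L)\leq\det(zI-C_{n,1}).$$
For the power means we obtain an exact threshold.

\begin{corollary}[Threshold for power mean reversiblizations]\label{cor:power}
Fix $\X$, $\pi$, $1\leq k\leq n-1$ and $p\in\mathbb{R}$. Then $e_k(L)\leq e_k(P_p)$ for every $L$ with stationary distribution $\pi$ if and only if $p\geq(k+2)/3$.
\end{corollary}

For example, the $\chi^2$-projection $P_2$ is an upper bound for $e_k$ exactly when $k\leq4$.

\begin{rk}[On the role of stationarity]
\citet{CW23} also allow a target $\pi$ that is not stationary for $L$. In that generality nothing better than $P_{-\infty}$ and $P_\infty$ is possible. On two states with flows $a$ and $b$, we have $e_1(L)=a/\pi(1)+b/\pi(2)$ and $e_1(F_g)=\M_g(a,b)(1/\pi(1)+1/\pi(2))$, and either mass can tend to zero.
\end{rk}

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:pfmain}

We begin with item \eqref{it:bounds}. By \eqref{eq:reduce}, it suffices to show that every network with $d=k$ satisfies
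\begin{equation}\label{eq:netmain}
\tau(\Delta_s)\leq\tau(K)\leq\int_0^1\tau(\Delta_{b+tj})\,dt\leq\sum_T\prod_{e\in T}\St_{k+1}(b_e+j_e,b_e).
\end{equation}
The operator $\Delta_s^{-1/2}A\Delta_s^{-1/2}$ is skew-symmetric. If its eigenvalues are $\mathrm{i}\mu_1,\ldots,\mathrm{i}\mu_d$, then
\begin{equation}\label{eq:OT}
\tau(\Delta_s+\varepsilon A)=\tau(\Delta_s)\prod_{i=1}^d(1+\varepsilon^2\mu_i^2)^{1/2},\qquad\varepsilon\in\mathbb{R}.
\end{equation}
Taking $\varepsilon=1$ gives the first inequality, which is that of Ostrowski and Taussky.

For the second, observe that a spanning tree points towards at most one vertex. The second formula in \eqref{eq:mtt} has the same value for every root $v$. Summing it over the $r(H)$ vertices left after merging a forest $H$ therefore gives
\begin{equation}\label{eq:oneroot}
\tau(J/H)\leq\frac{\tau(\Delta_j/H)}{r(H)}=\int_0^1t^{r(H)-1}\tau(\Delta_j/H)\,dt=\int_0^1\tau(t\Delta_j/H)\,dt.
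\end{equation}
Multiply by $b_H$, sum over $H$ and apply Lemma \ref{lem:forest} on both sides. The result is $\tau(\Delta_b+J)\leq\int_0^1\tau(\Delta_b+t\Delta_j)\,dt$.

For the third, each spanning tree has $k$ edges, so H\"older's inequality yields
\begin{equation}\label{eq:holder}
\int_0^1\prod_{e\in T}(b_e+tj_e)\,dt\leq\prod_{e\in T}\left(\int_0^1(b_e+tj_e)^k\,dt\right)^{1/k}.
\end{equation}
Summing over $T$ and using \eqref{eq:stol} completes the proof of \eqref{eq:netmain}.

In items \eqref{it:upper} and \eqref{it:lower}, sufficiency follows from item \eqref{it:bounds} and monotonicity in $\M_g$. For necessity, fix $a>b\geq0$ and put $m:=\M_g(a,b)$.

Consider item \eqref{it:upper} with $k\geq2$. Place an $(a,b)$-cycle on $k+1$ states, and join every other state to one state of the cycle by a flow $\varepsilon>0$ in both directions. This defines an irreducible generator with stationary distribution $\pi$. As $\varepsilon\to0$, only sets $B$ contained in the cycle contribute to $e_k$. For each of them, \eqref{eq:mtt} gives in the limit
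\begin{equation}\label{eq:cycle}
\tau(K)=\sum_{i=0}^ka^ib^{k-i}=(k+1)\,\St_{k+1}(a,b)^k,\qquad\tau(\Delta_m)=(k+1)\,m^k.
\end{equation}
Hence $m\geq\St_{k+1}(a,b)$. For $k=1$ we use a triangle in the same way, and its diagonal entries give $a+b\leq2m$.

For item \eqref{it:lower}, take the walk on the $n$-cycle with rates $a$ and $b$, and let $n\to\infty$. All but $O(n^{k-1})$ sets of size $k$ contain no two neighbours. Thus
$$e_k(L)=\binom nk(a+b)^k+O(n^{k-1}),\qquad e_k(F_g)=\binom nk(2m)^k+O(n^{k-1}),$$
which forces $2m\leq a+b$.

In item \eqref{it:equal}, equality is clear for reversible $L$ and follows from \eqref{eq:cycle} for an $(a,b)$-cycle. Conversely, suppose that equality holds. Then \eqref{eq:holder} is an equality for every spanning tree of the network of $L$. Any two edges lie in a common spanning tree, so all the vectors $(b_e,j_e)$ are proportional. If $L$ is not reversible, it follows that $j_e>0$ for every $e$. Equality in \eqref{eq:oneroot} for $H=\emptyset$ now says that every spanning tree points towards some vertex. Hence no vertex has two outgoing edges. A positive circulation on such a connected graph is constant on a single cycle through all vertices, and by proportionality $b$ is constant too. \qed

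\subsection{Proof of Corollary \ref{cor:power}}

Put $r:=k+1$. We must decide when the power mean of index $p$ dominates $\St_r$. This comparison is classical \citep{S80}, and we include a short argument. By homogeneity and continuity, take $a=e^v$ and $b=e^{-v}$ with $v>0$. With $\phi(u):=\ln(\sinh(u)/u)$, the logarithms of the two means are
$$\frac{\phi(rv)-\phi(v)}{r-1}\qquad\text{and}\qquad\frac{\ln\cosh(pv)}{p}=\frac{\phi(2pv)-\phi(pv)}{p},$$
where the second is read as $0$ if $p=0$. As $v\to0$, they equal $(r+1)v^2/6+O(v^4)$ and $pv^2/2+O(v^4)$. So $p\geq(r+1)/3$ is necessary.

Now let $p=(r+1)/3$. The two expressions are the averages of $u\mapsto v\phi'(uv)$ over the concentric intervals $[1,r]\supseteq[p,2p]$. This function is concave, since $\phi'''(u)=2\cosh u/\sinh^3u-2/u^3\leq0$ by Lazarevi\'c's inequality $\sinh^3u\geq u^3\cosh u$. The average over the longer interval is therefore the smaller one. Larger $p$ follow from the monotonicity of power means. \qed

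\section{Dimension-free bounds via cycle decompositions}\label{sec:cycles}

The order $k+1$ in Theorem \ref{thm:main} is forced by a cycle of length $k+1$. This suggests that short cycles should permit a bound that does not depend on $k$. For an integer $\ell\geq3$, put
$$\kappa_\ell:=\frac{\ell-2}{12},\qquad\theta_\ell:=\left(\frac{2}{\ell-1}\right)^{1/(\ell-3)},$$
with the limiting value $\theta_3:=e^{-1/2}$. Define the reversiblization
$$U_\ell(x,y):=\sqrt{P_1(x,y)^2+\kappa_\ell\,TV(x,y)^2}.$$
Since $\St_3(a,b)^2=(a+b)^2/4+(a-b)^2/12$, we have $U_3=C_{3,1}$.

\begin{theorem}[Dimension-free reversible upper bounds]\label{thm:local}
Suppose that the current of $L$ is $\ell$-cyclic, and let $1\leq k\leq n-1$.
\begin{enumerate}
\item\label{it:quad} (Quadratic bound) We have $e_k(L)\leq e_k(U_\ell)$. This fails in general if $\kappa_\ell$ is replaced by a smaller constant. In particular, $e_k(L)\leq e_k(C_{3,1})$ when $\ell=3$.
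\item\label{it:lin} (Linear bound) We have $e_k(L)\leq e_k(P_{-\infty}+\theta_\ell\,TV)$. This fails in general if $\theta_\ell$ is replaced by a constant below $\ell^{-1/(\ell-1)}$. The best constant is thus $1-(1+o(1))(\ln\ell)/\ell$ as $\ell\to\infty$.
\end{enumerate}
\end{theorem}

\begin{rk}[On what remains open]
We conjecture that $e_k(L)\leq e_k(C_{\ell,1})$ under the same hypothesis. Theorems \ref{thm:main} and \ref{thm:local} prove this for $k<\ell$ and for $\ell=3$, but we have no proof in general. The function defining $U_\ell$ agrees with $\St_\ell(a,b)$ up to $O((a-b)^4)$ near $a=b$.
\end{rk}

The next two subsections prepare the two items, and Section \ref{subsec:pflocal} completes the proof. For a cycle $\Gamma$, we write $J_\Gamma$, $A_\Gamma$ and $\Delta_\Gamma$ for the matrices $J$, $A$ and $\Delta_j$ of the circulation $j=\one_\Gamma$.

\subsection{A sharp Hilbert-Schmidt sector condition}

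Given positive edge weights $m$ on a network, put
$$\wh X:=\Delta_m^{-1/2}X\Delta_m^{-1/2},\qquad R_e:=\nabla_e^\top\Delta_m^{-1}\nabla_e.$$
Here $R_e$ is the effective resistance of $e$, and $\sum_em_eR_e=\tr\wh{\Delta}_m=d$. We use the inner product $\langle X,Y\rangle:=\tr(X^\top Y)$ and its norm $\|\cdot\|$, and $\preceq$ denotes the positive semidefinite order.

The usual sector condition bounds the operator norm of $\wh A$ when $m=s$. On the directed $\ell$-cycle, the square of that norm is $\cot^2(\pi/\ell)$. The Hilbert-Schmidt norm obeys a bound that is linear in $\ell$.

\begin{theorem}[Hilbert-Schmidt sector condition]\label{thm:HS}
If $j$ is $\ell$-cyclic, then for all positive edge weights $m$,
$$\|\wh A\|^2\leq\frac{\ell-2}{12}\sum_e\frac{j_e^2}{m_e}\,R_e.$$
\end{theorem}

The proof has two steps, each about a single cycle. The first uses forests with three components to reduce the cycle to a triangle.

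\begin{lemma}\label{lem:three}
For every cycle $\Gamma$ with $3\leq|\Gamma|\leq\ell$ and all positive weights $m$, we have $\|\wh A_\Gamma\|^2\leq\kappa_\ell\|\wh\Delta_\Gamma\|^2$.
\end{lemma}

\begin{proof}
Compare the coefficients of $u^2$ in $\det(I+u\wh X)=\tau(\Delta_m+uX)/\tau(\Delta_m)$. By Lemma \ref{lem:forest},
\begin{equation}\label{eq:second}
\frac12\Big((\tr\wh X)^2-\tr(\wh X^2)\Big)=\frac{1}{\tau(\Delta_m)}\sum_{H:\,r(H)=3}m_H\,\tau(X/H).
\end{equation}
Fix $H$ with components $1,2,3$. Since $\Gamma$ is closed, its net numbers of steps from $1$ to $2$, from $2$ to $3$ and from $3$ to $1$ have a common value $\omega$. Hence $\tau(A_\Gamma/H)=\omega^2/4$. Each pair of components is joined by at least $|\omega|$ edges of $\Gamma$, so $\tau(\Delta_\Gamma/H)\geq3\omega^2$. Applying \eqref{eq:second} to the skew-symmetric $A_\Gamma$ and to the symmetric $\Delta_\Gamma$, we get
$$\|\wh A_\Gamma\|^2\leq\frac1{12}\Big((\tr\wh\Delta_\Gamma)^2-\|\wh\Delta_\Gamma\|^2\Big).$$
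Finally, $\wh\Delta_\Gamma$ has rank at most $\ell-1$, so $(\tr\wh\Delta_\Gamma)^2\leq(\ell-1)\|\wh\Delta_\Gamma\|^2$.
\end{proof}

Lemma \ref{lem:three} is quadratic in $\Gamma$, so it cannot be summed over overlapping cycles. The second step makes it linear, by integrating it while the weights on $\Gamma$ are raised to infinity. Inequality \eqref{eq:BKM} below is the comparison between the Bures and Kubo-Mori metrics of quantum information geometry \citep{Petz96}.

\begin{lemma}\label{lem:linear}
Let $|\Gamma|\leq\ell$. Let $q$ be positive on $\Gamma$ and zero elsewhere, and put $N:=\wh\Delta_q$. For every skew-symmetric operator $W$ on $\one^\perp$,
$$2\langle W,\wh A_\Gamma\rangle\leq\tr(W^\top NW)+\kappa_\ell\sum_{e\in\Gamma}\frac{R_e}{q_e}.$$
\end{lemma}

\begin{proof}
If $|\Gamma|=2$, then $A_\Gamma=0$ and there is nothing to prove. Otherwise, work in an orthonormal eigenbasis of $N$, with eigenvalues $y_i\geq0$, and let $\alpha_{ii'}$ be the entries of $\wh A_\Gamma$. If $Nf=0$, then $\Delta_m^{-1/2}f$ is constant on $\Gamma$, so $\wh A_\Gamma f=0$. Hence $\alpha_{ii'}=0$ unless $y_i,y_{i'}>0$, and the sums below run over such pairs. The inequality $2w\alpha\leq yw^2+\alpha^2/y$ with $y=(y_i+y_{i'})/2$ gives
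$$2\langle W,\wh A_\Gamma\rangle\leq\tr(W^\top NW)+\sum_{i,i'}\frac{2\alpha_{ii'}^2}{y_i+y_{i'}}.$$
By the arithmetic-geometric mean inequality,
\begin{equation}\label{eq:BKM}
\frac{2}{y_i+y_{i'}}=\int_0^\infty\frac{du}{\big(1+u(y_i+y_{i'})/2\big)^2}\leq\int_0^\infty\frac{du}{(1+uy_i)(1+uy_{i'})}.
\end{equation}
Let $G_u:=\Delta_{m+uq}^{-1}=\Delta_m^{-1/2}(I+uN)^{-1}\Delta_m^{-1/2}$. We apply \eqref{eq:BKM}, then Lemma \ref{lem:three} with the weights $m+uq$, and then $2\leq q_e/q_{e'}+q_{e'}/q_e$. This yields
\begin{align*}
\sum_{i,i'}\frac{2\alpha_{ii'}^2}{y_i+y_{i'}}
&\leq\int_0^\infty\tr\big(G_uA_\Gamma G_uA_\Gamma^\top\big)\,du
\leq\kappa_\ell\int_0^\infty\sum_{e,e'\in\Gamma}\big(\nabla_e^\top G_u\nabla_{e'}\big)^2du\\
&\leq\kappa_\ell\sum_{e\in\Gamma}\frac1{q_e}\int_0^\infty\sum_{e'\in\Gamma}q_{e'}\big(\nabla_e^\top G_u\nabla_{e'}\big)^2du.
\end{align*}
The last integrand equals $-\frac{d}{du}\nabla_e^\top G_u\nabla_e$, so its integral is at most $R_e$.
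\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:HS}]
Write $j=\sum_\Gamma w_\Gamma\one_\Gamma$, so that $A=\sum_\Gamma w_\Gamma A_\Gamma$. Apply Lemma \ref{lem:linear} to each $\Gamma$, with $W=\wh A$ and $q_e=m_e/j_e$ for $e\in\Gamma$. The corresponding operators $N_\Gamma$ satisfy
$$\sum_\Gamma w_\Gamma N_\Gamma=\Delta_m^{-1/2}\Big(\sum_{e:\,j_e>0}m_e\nabla_e\nabla_e^\top\Big)\Delta_m^{-1/2}\preceq I.$$
Summing with the weights $w_\Gamma$ therefore gives $2\|\wh A\|^2\leq\|\wh A\|^2+\kappa_\ell\sum_ej_e^2R_e/m_e$.
\end{proof}

\subsection{Arborescences of circulations with short cycles}

The next lemma replaces the factor $1/r(H)$ in \eqref{eq:oneroot} by one that is exponentially small in the number of vertices.

\begin{lemma}\label{lem:arb}
Consider a network with $b=0$ and $\ell$-cyclic $j$, and let $\mu_i$ be as in \eqref{eq:OT}. For $0<\varepsilon\leq1$,
\begin{equation}\label{eq:xi}
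\xi(\varepsilon):=\sum_{i=1}^d\frac{\varepsilon\mu_i^2}{1+\varepsilon^2\mu_i^2}\leq\frac{(\ell-2)\,\varepsilon\,d}{(1+\varepsilon)(1+(\ell-2)\varepsilon)}.
\end{equation}
Consequently, $\tau(J)\leq\theta_\ell^{\,d}\,\tau(\Delta_j)$.
\end{lemma}

\begin{proof}
Here $\Delta_s=\Delta_j/2$ and $J=\Delta_s+A$. Let $\Pi_\Gamma$ be the orthogonal projection onto the vectors of sum zero supported on the vertices of $\Gamma$, and put $\Pi:=\sum_\Gamma w_\Gamma\Pi_\Gamma$. On these vertices $J_\Gamma$ is the identity minus a cyclic permutation matrix. Hence $J_\Gamma=J_\Gamma\Pi_\Gamma$ and $J_\Gamma J_\Gamma^\top=\Delta_\Gamma$. By the Cauchy-Schwarz inequality,
$$(v^\top Jf)^2=\Big(\sum_\Gamma w_\Gamma(J_\Gamma^\top v)^\top\Pi_\Gamma f\Big)^2\leq2\,(v^\top\Delta_sv)(f^\top\Pi f).$$
Choosing $v=\Delta_s^{-1}Jf$ gives
\begin{equation}\label{eq:bessel}
\Delta_s+A^\top\Delta_s^{-1}A=J^\top\Delta_s^{-1}J\preceq2\Pi.
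\end{equation}

Next, $-(\Delta_s+\varepsilon A)$ is an irreducible generator with uniform stationary distribution. Let $G:=(\Delta_s+\varepsilon A)^{-1}$ and $\eta(x,y):=G(y,y)-G(x,y)$. Then $|V|\,\eta(x,y)$ is the mean hitting time of $y$ from $x$ for this chain, so $\eta$ is non-negative and satisfies the triangle inequality. For distinct vertices $x,y$ of $\Gamma$, going once around $\Gamma$ gives
$$(\delta_x-\delta_y)^\top G(\delta_x-\delta_y)=\eta(x,y)+\eta(y,x)\leq\sum_{e\in\Gamma}\eta(e^-,e^+)=\tr(GJ_\Gamma^\top).$$
We have $\Pi_\Gamma=|\Gamma|^{-1}\sum_{\{x,y\}}(\delta_x-\delta_y)(\delta_x-\delta_y)^\top$, with the sum over unordered pairs of vertices of $\Gamma$. It follows that $2\tr(G\Pi_\Gamma)\leq(\ell-1)\tr(GJ_\Gamma^\top)$. The symmetric part of $G$ is positive semidefinite, so \eqref{eq:bessel} yields
\begin{equation}\label{eq:traces}
\tr(G\Delta_s)+\tr(GA^\top\Delta_s^{-1}A)\leq(\ell-1)\tr\big(G(\Delta_s-A)\big).
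\end{equation}
Diagonalizing $\Delta_s^{-1/2}A\Delta_s^{-1/2}$ shows that
$$\tr(GA)=\xi,\qquad\tr(G\Delta_s)=d-\varepsilon\xi,\qquad\tr(GA^\top\Delta_s^{-1}A)=\xi/\varepsilon.$$
Thus \eqref{eq:traces} reads $\big(1+(\ell-1)\varepsilon+(\ell-2)\varepsilon^2\big)\xi\leq(\ell-2)\varepsilon d$, which is \eqref{eq:xi}.

By \eqref{eq:OT}, $\xi$ is the logarithmic derivative of $\tau(\Delta_s+\varepsilon A)$. For $\ell>3$ we obtain
$$\ln\frac{\tau(J)}{\tau(\Delta_s)}\leq d\,\frac{\ell-2}{\ell-3}\int_0^1\left(\frac1{1+\varepsilon}-\frac1{1+(\ell-2)\varepsilon}\right)d\varepsilon=d\ln(2\theta_\ell).$$
For $\ell=3$ the same bound follows from $\int_0^1\varepsilon(1+\varepsilon)^{-2}d\varepsilon=\ln2-1/2$. It remains to note that $\tau(\Delta_s)=2^{-d}\tau(\Delta_j)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}\label{subsec:pflocal}

By \eqref{eq:reduce}, it suffices to bound $\tau(K)$ for a network with $\ell$-cyclic $j$.

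For item \eqref{it:quad}, take $m_e:=(s_e^2+\kappa_\ell j_e^2)^{1/2}$. We bound a determinant by a Hilbert-Schmidt norm, as in \citet[Theorem 1.9]{BCM24}, but after normalizing by $\Delta_m$. Since $2s_es_{e'}\leq s_e^2m_{e'}/m_e+s_{e'}^2m_e/m_{e'}$,
$$\|\wh\Delta_s\|^2=\sum_{e,e'}s_es_{e'}\big(\nabla_e^\top\Delta_m^{-1}\nabla_{e'}\big)^2\leq\sum_e\frac{s_e^2}{m_e}\sum_{e'}m_{e'}\big(\nabla_e^\top\Delta_m^{-1}\nabla_{e'}\big)^2=\sum_e\frac{s_e^2}{m_e}R_e.$$
Symmetric and skew-symmetric matrices are orthogonal, so Theorem \ref{thm:HS} gives
$$\|\wh K\|^2=\|\wh\Delta_s\|^2+\|\wh A\|^2\leq\sum_e\frac{s_e^2+\kappa_\ell j_e^2}{m_e}R_e=\sum_em_eR_e=d.$$
The $d$ squared singular values of $\wh K$ thus have arithmetic mean at most $1$. Their product is then at most $1$, and so $\tau(K)/\tau(\Delta_m)=\det\wh K\leq1$.

For item \eqref{it:lin}, every spanning forest $H$ satisfies $\tau(J/H)\leq\tau(\theta_\ell\Delta_j/H)$. Indeed, both sides equal $1$ if $r(H)=1$, both vanish if the merged circulation does not connect all vertices, and otherwise Lemma \ref{lem:arb} applies. Multiplying by $b_H$ and summing, Lemma \ref{lem:forest} gives $\tau(K)\leq\tau(\Delta_{b+\theta_\ell j})$.

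Finally, the current of an $(a,b)$-cycle of length $\ell$ is $\ell$-cyclic. By \eqref{eq:cycle} with $k=\ell-1$, any upper bound $F_g$ valid for this class must satisfy $\M_g\geq\St_\ell$. From \eqref{eq:stol},
$$\St_\ell(1+t/2,1-t/2)^2=1+\kappa_\ell t^2+O(t^4),\qquad\St_\ell(1,0)=\ell^{-1/(\ell-1)}.$$
These give the two optimality statements. \qed

\section{Arithmetic, geometric and harmonic means of the variance gains}\label{sec:variance}

For $h\in\ell^2_0(\pi):=\{h:\pi(h)=0\}$, the asymptotic variance is $\sigma^2(h,L,\pi):=-2\langle h,f\rangle_\pi$, where $Lf=h$. It is a positive definite quadratic form in $h$.

\begin{definition}[Variance gains]
The \emph{variance gains} $\rho_1,\ldots,\rho_{n-1}$ of $L$ are the eigenvalues of the form $\sigma^2(\cdot,P_1,\pi)$ relative to the form $\sigma^2(\cdot,L,\pi)$.
\end{definition}

In other words, $\ell^2_0(\pi)$ has a basis of observables whose time averages are asymptotically uncorrelated under both chains, and $L$ divides the variance of the $i$th one by $\rho_i$. The geometric mean of the gains is the ratio of the multivariate effective sample sizes of the two chains, in the sense of \citet{VFJ19}.

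We say that the flow of $L$ is $\ell$-cyclic if $Q$, viewed as a circulation on ordered pairs, is $\ell$-cyclic. This is the bounded cycle condition of \citet{Mat06}. It holds whenever the current is $\ell$-cyclic, and it always holds with $\ell=n$.

\begin{theorem}[Limits on the average variance reduction]\label{thm:gains}
Suppose that the flow of $L$ is $\ell$-cyclic, where $\ell\geq3$.
\begin{enumerate}
\item\label{it:AM} (Arithmetic mean) $\displaystyle\frac1{n-1}\sum_i\rho_i\leq\frac{\ell+1}{3}$.
\item\label{it:GM} (Geometric mean) $\displaystyle\Big(\prod_i\rho_i\Big)^{1/(n-1)}\leq4\min\big\{n^{-2/(n-1)},\,\theta_\ell^2\big\}<4$.
\item\label{it:HM} (Harmonic mean) $\displaystyle\Big(\frac1{n-1}\sum_i\rho_i^{-1}\Big)^{-1}\leq2-\frac2\ell$.
\end{enumerate}
If the flow consists of any number of directed $\ell$-cycles that share one state and are otherwise disjoint, then items \eqref{it:AM} and \eqref{it:HM} are equalities, and the geometric mean is $4\ell^{-2/(\ell-1)}$.
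\end{theorem}

\begin{proof}
We use the network with one edge for each ordered pair of positive flow, and with $b=0$ and $j=Q$. Then $K=J=-\diag(\pi)L$ and $\Delta_s=-\diag(\pi)P_1$. Take $m=s=j/2$ and $d=n-1$. With $v:=\diag(\pi)h\in\one^\perp$, we have
$$\sigma^2(h,L,\pi)=2v^\top K^{-1}v,\qquad\sigma^2(h,P_1,\pi)=2v^\top\Delta_s^{-1}v.$$
The symmetric part of $(I+\wh A)^{-1}$ is $(I+\wh A^\top\wh A)^{-1}$. Hence $\rho_i=1+\mu_i^2$, with $\mu_i$ as in \eqref{eq:OT}.

Theorem \ref{thm:HS} gives $\sum_i\mu_i^2\leq4\kappa_\ell\sum_es_eR_e=(\ell-2)d/3$, which is item \eqref{it:AM}. By \eqref{eq:OT},
$$\prod_i\rho_i=\left(\frac{e_{n-1}(L)}{e_{n-1}(P_1)}\right)^2=4^d\left(\frac{\tau(J)}{\tau(\Delta_j)}\right)^2,$$
so item \eqref{it:GM} follows from \eqref{eq:oneroot} with $H=\emptyset$ and from Lemma \ref{lem:arb}. Taking $\varepsilon=1$ in \eqref{eq:xi} gives $\sum_i\rho_i^{-1}=d-\xi(1)\geq\ell d/(2\ell-2)$, which is item \eqref{it:HM}.

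For cycles sharing one state, deleting that state makes $\Delta_s$ and $A$ block diagonal. The gains are therefore those of the separate cycles. On a directed $\ell$-cycle, the Fourier basis gives $\rho_i=\sin^{-2}(\pi i/\ell)$ for $1\leq i\leq\ell-1$. The stated values follow from
\[
\sum_{i=1}^{\ell-1}\sin^{-2}\frac{\pi i}{\ell}=\frac{\ell^2-1}{3},\qquad\prod_{i=1}^{\ell-1}\sin\frac{\pi i}{\ell}=\frac{\ell}{2^{\ell-1}},\qquad\sum_{i=1}^{\ell-1}\sin^2\frac{\pi i}{\ell}=\frac\ell2.\qedhere
\]
\end{proof}

\begin{rk}[On the case $\ell=n$]
The three bounds $(n+1)/3$, $4n^{-2/(n-1)}$ and $2-2/n$ can also be deduced from the symmetry and unimodality of the coefficients of $z\mapsto\tau(K+zK^\top)$, see \citet[Theorem 1.5]{GY26b}. The point of Theorem \ref{thm:gains} is that the number of states can be replaced by the cycle length, however the cycles overlap and whatever their weights.
\end{rk}

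\begin{rk}[On the Vincze-Le Cam reversiblization]
Let $LC$ be the generator with rates $(L(x,y)-L^*(x,y))^2/(L(x,y)+L^*(x,y))$, read as $0$ when both rates vanish. It is one of the reversiblizations that \citet{CW23} interpret as a difference between $L$ and $L^*$. If the current of $L$ is $\ell$-cyclic, then Theorem \ref{thm:HS}, applied to the network of $L$ with $m=s$, reads
$$\sum_i(\rho_i-1)\leq\frac{\ell-2}{6}\,\tr\big(P_1^{-1}\,LC\big),$$
where the inverse and the trace are taken on $\ell^2_0(\pi)$. Equality holds for every $(a,b)$-cycle of length $\ell$. So this reversiblization gives a sharp bound on the total variance gain of $L$.
\end{rk}

\end{document}
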